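# Tight Error Bounds for Privately Releasing Hierarchical Lipschitz Streams over Long Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy loads and similar data streams are often published at several levels of aggregation. The OptStream algorithm does this under $w$-event privacy by dividing the budget $\epsilon$ among the levels. For a complete 4-ary hierarchy of height $h$ with $n$ $L$-Lipschitz leaf streams, its analysis gives a total squared error of $O(h^2nLw^2/\epsilon)$ per period. This paper determines how far that bound can be improved under pure privacy, with OptStream's neighboring relation, when $w$ is large relative to the other parameters. First, for Laplace noise on fixed samples and feature queries, followed by any post-processing, the best possible dependence on the height is $\Theta(h^{3/2})$. Second, a new algorithm, SteerStream, reduces it to $O(h)$ by letting its own earlier noise decide how much each leaf contributes to later measurements. Finally, every mechanism has error $\Omega(hnLw^2/\epsilon)$, so SteerStream is minimax optimal up to a constant factor.

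## 1. Introduction

Differential privacy (Dwork, McSherry, Nissim, & Smith, 2006) limits what a published statistic reveals about any participant. Its $w$-event version (Kellaris, Papadopoulos, Xiao, & Papadias, 2014) applies to data streams and protects any $w$ consecutive time steps.

Fioretto and Van Hentenryck (2018) designed OptStream to release electricity loads in this model. They showed that sampling, perturbing, and interpolating an $L$-Lipschitz stream gives squared error $O(Lw^2/\epsilon)$ per period. To publish regional and national loads together, they give each level of the aggregation tree an equal share of the budget. A node above $s$ leaves has Lipschitz constant at most $sL$. With height $h$ and $n$ leaves, their results therefore bound the error, summed over all nodes, by $O(h^2nLw^2/\epsilon)$.

This paper asks whether dividing the budget is necessary. For a single time step it essentially is: under pure privacy, some node of a binary tree must have root mean squared error $\Omega(h/\epsilon)$ (Ghazi, Kamath, Kumar, Manurangsi, & Wu, 2023).

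The main contribution is a tight answer for streams, where the situation is different. Consider a complete 4-ary tree with $n=4^h$ leaves, $h\ge1$, and assume that

$$C_0h^2\le Lw\epsilon\qquad\text{and}\qquad C_0n\le \frac w\epsilon\min\{L,1/L\},\tag{1}$$

where $C_0$ is a sufficiently large absolute constant. For any $h$, $L$, and $\epsilon$, this holds once $w$ is large enough. The worst-case errors are then as follows.

| Mechanisms | Error, in units of $nLw^2/\epsilon$ |
|---|---|
| OptStream, by its original analysis | $O(h^2)$ |
| Best use of Laplace noise on fixed samples and features (Theorem 4) | $\Theta(h^{3/2})$ |
| Best of all $w$-event $\epsilon$-private mechanisms (Theorems 2 and 3) | $\Theta(h)$ |

The optimum is what OptStream's bound would give if every level received the entire budget.

The upper bound exploits the fact that different levels need different time resolutions. The privacy loss due to one leaf at one time is then a sum of $h$ terms with random signs. Its typical size is $\sqrt h$, but pure privacy pays for its worst case, which is $h$. SteerStream tracks this sum and removes a leaf from finer measurements when the sum grows large.

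The lower bounds need Lipschitz streams that are hard at all $h$ resolutions at once. These are built from a complex Riesz product and analyzed by a fingerprinting argument.

Section 2 defines the model. Section 3 presents SteerStream and Section 4 bounds its error. Section 5 proves the lower bounds, and Section 6 extends the algorithm to arbitrary hierarchies. Sections 7 to 9 cover limitations, earlier work, and conclusions.

## 2. Preliminaries

This section states the privacy model and fixes notation.

### 2.1 Hierarchical Streams and $w$-Event Privacy

A stream $x$ assigns a real number $x_i(t)$ to each leaf $i\in[n]$ and time $t\ge1$. A node $v$ is identified with its set of leaves, and $x_v=\sum_{i\in v}x_i$. The nodes at *level* $j\in\{0,\dots,h\}$ have $4^j$ leaves and form the set $V_j$. The stream is *$L$-Lipschitz* if $|x_i(t+1)-x_i(t)|\le L$ for all $i,t$.

**Definition 1.** Two streams are *neighbors* if they agree outside some $w$ consecutive steps and, at each of those steps, differ in at most one leaf and by at most 1. A mechanism $M$ is *$w$-event $\epsilon$-private* if $\Pr[M(x)\in O]\le e^\epsilon\Pr[M(x')\in O]$ for all neighbors $x,x'$ and all events $O$.

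This is the $(w,\alpha)$-indistinguishability of Fioretto and Van Hentenryck, in units where $\alpha=1$. As in their definition, the leaf that differs may depend on the step. Privacy is required for all streams, Lipschitz or not. Perturbations are measured by
$$\|u\|=\max_t\sum_i|u_i(t)|,$$
so neighbors satisfy $\|x-x'\|\le1$.

A mechanism outputs an estimate $\hat x_v(t)$ for every node and time. Its error is
$$\mathrm{Err}(M)=\sup\ \mathbb E\sum_v\sum_{t\in T}\big(\hat x_v(t)-x_v(t)\big)^2,$$
where the supremum is over $L$-Lipschitz streams and periods $T$ of $w$ consecutive steps. The algorithms below have delay less than $w$. The lower bounds allow any delay.

### 2.2 Dyadic Notation

A *block* consists of $m=2^H$ consecutive steps. Let $\mathcal D_b$ be its partition into $2^b$ intervals of equal length, said to have *depth* $b$. For such an interval $I$ with $|I|\ge2$, the Haar function $\tau_I$ equals $1$ on the first half of $I$, $-1$ on the second half, and $0$ elsewhere.

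The *tent* $\Lambda_I(t)=\sum_{s<t}\tau_I(s)$ vanishes outside $I$, takes values in $[0,|I|/2]$, and is affine on each half of $I$.

For a function $f$ on a block, let $\bar f$ be its mean and put
$$c_I(f)=\frac1{|I|}\sum_tf(t)\tau_I(t),\qquad \|f\|_2^2=\frac1m\sum_tf(t)^2.$$
Write $c_{i,I}=c_I(x_i)$, $A=Lm$, and $A_b=A2^{-b}$. An $L$-Lipschitz stream has $|c_{i,I}|\le A_b/4$ for $I\in\mathcal D_b$.

## 3. SteerStream for Stream Release

This section describes SteerStream and proves its privacy. Its parameters are a block length $m=2^H\le w$ and a noise scale $\sigma\ge A/\sqrt h$. It processes consecutive blocks independently, in three steps.

1. **Means.** For each $v\in V_j$, release $\bar x_v$ plus Laplace noise of scale $2^j\sigma$.
2. **Steered perturbation.** For each offset $d\in[h]$, run Algorithm 1 with fresh noise. This estimates the depth-$b$ Haar coefficients of the nodes at level $b+d$.
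3. **Reconstruction.** Turn the estimates of each node into a piecewise affine stream.

### 3.1 The Steered Perturbation Procedure

Define the cutoff $\chi(s)=\min\{1,\max\{0,2-s\}\}$ and the soft clipping function
$$\phi_b(c)=\int_0^c\chi(|s|/A_b)\,ds .$$
Then $\phi_b$ is the identity on $[-A_b,A_b]$ and $|\phi_b|\le2A_b$. Its derivative lies in $[0,1]$ and is $(1/A_b)$-Lipschitz.

For a fixed offset $d$, set
$$B=\min\{H,h-d+1\},\qquad r=2d+2+\lceil\log_2h\rceil,\qquad s_b=2^{b+d/2}\sigma .$$
With $\xi_1,\xi_2,\dots$ independent and uniform on $[-1,1]$, define the data-independent constants
$$\omega_b=\mathbb E\,\chi\Big(h^{-1/2}\max_{0\le k\le b-r}|\xi_1+\dots+\xi_k|\Big),$$
where an empty maximum is $0$. For $b\le h$ the sums have variance at most $h/3$, so Kolmogorov's maximal inequality gives $\omega_b\ge2/3$.

> **Algorithm 1: Steered perturbation with offset $d$.**
>
> For every leaf $i$, let $S_{i,0}$ be the zero function on the block. For $b=0,\dots,B-1$:
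>
> 1. For each leaf $i$ and each $I\in\mathcal D_b$, take any $t\in I$ and set
> $$W_{i,I}=\chi\Big(h^{-1/2}\max_{0\le k\le b-r}|S_{i,k}(t)|\Big).$$
> 2. For each $v\in V_{b+d}$ and $I\in\mathcal D_b$, draw an independent standard logistic variable $Z_{v,I}$ and release
> $$Y_{v,I}=\sum_{i\in v}W_{i,I}\,\phi_b(c_{i,I})+s_bZ_{v,I}.$$
> The estimate of $c_I(x_v)$ is $\hat c_{v,I}=Y_{v,I}/\omega_b$.
> 3. For each $v\in V_{b+d}$ and $i\in v$, set $g_{i,I}=\tanh(Z_{v,I}/2)\,\phi_b'(c_{i,I})$ and
> $$S_{i,b+1}=S_{i,b}+\sum_{I\in\mathcal D_b}g_{i,I}\tau_I .$$

Line 1 is well defined because $S_{i,k}$ is constant on intervals of depth $k$. The weights $W$ and the walks $S$ remain secret. The logistic density is $e^{-\psi}$ with $\psi'(z)=\tanh(z/2)$. Its variance is $\pi^2/3$, and $\tanh(Z/2)$ is uniform on $[-1,1]$.

**Lemma 1.** For arbitrary inputs $x$ and $x+u$, the density $p$ of the output $Y$ of Algorithm 1 satisfies
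$$\left|\log\frac{p(y\mid x+u)}{p(y\mid x)}\right|\le(2\sqrt h+r+2)\,U,\qquad\text{where } U=\frac{\|u\|}{2^{d/2}\sigma}.$$

*Proof.* Given the input, the weights at depth $b$ are functions of the noise at smaller depths. An output $y$ thus determines the noise values $z_{v,I}$ recursively, and its density is $\prod s_b^{-1}e^{-\psi(z_{v,I})}$.

Fix $y$ and consider the inputs $x+\lambda u$ for $\lambda\in[0,1]$. By induction on $b$, all of $W$, $z$, and $g$ are Lipschitz in $\lambda$. Dots denote their derivatives, which exist almost everywhere. Line 2 gives
$$-s_b\dot z_{v,I}=\sum_{i\in v}W_{i,I}\phi_b'(c_{i,I})\dot c_{i,I}+\sum_{i\in v}\dot W_{i,I}\phi_b(c_{i,I}).\tag2$$
The derivative of $\log p$ is $-\sum\psi'(z_{v,I})\dot z_{v,I}$. The two sums in (2) split it into a direct part and an indirect part.

*(i) The direct part.* Since $\dot c_{i,I}=(2^b/m)\sum_tu_i(t)\tau_I(t)$, this part equals
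$$\frac1{2^{d/2}\sigma m}\sum_{i,t}u_i(t)\sum_{b<B}W_b\,(S_{b+1}-S_b).$$
Here $S_b=S_{i,b}(t)$, and $W_b$ is the weight of leaf $i$ on the depth-$b$ interval containing $t$.

The weights $W_b$ lie in $[0,1]$ and are nonincreasing in $b$. With $W_B=0$, the inner sum equals $\sum_{b<B}(W_b-W_{b+1})S_{b+1}$. If $W_b>0$, then $|S_{\max\{b-r,0\}}|<2\sqrt h$, and hence $|S_{b+1}|\le2\sqrt h+r+1$. The direct part is therefore at most $(2\sqrt h+r+1)U$ in absolute value.

*(ii) The indirect part.* With $I$ ranging over $\mathcal D_b$, put
$$N_b=\sum_{v,I}|\dot z_{v,I}|,\qquad G_b=\sum_{i,I}|\dot g_{i,I}|,\qquad E_b=\frac{2A_b}{s_b}\sum_{i,I}|\dot W_{i,I}|.$$
The indirect part is at most $\sum_bE_b$ in absolute value. Since $\sum_{i,I}|\dot c_{i,I}|\le2^b\|u\|$, Equation (2) gives $N_b\le U+E_b$.

Line 3 gives $|\dot g_{i,I}|\le|\dot z_{v,I}|/2+|\dot c_{i,I}|/A_b$. Each node $v$ has $4^{b+d}$ leaves, so
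$$G_b\le4^b\big(4^dN_b/2+\|u\|/A\big).$$
By line 1, $|\dot W_{i,I}|$ is at most $h^{-1/2}$ times the sum of $|\dot g_{i,I'}|$ over the intervals $I'\supset I$ of depth $k<b-r$. Using $A\le\sqrt h\,\sigma$,
$$E_b\le\frac{2A_b}{s_b\sqrt h}\sum_{k<b-r}2^{b-k}G_k\le\sum_{k<b-r}2^{k-b}\big(2^{3d/2}N_k+2U\big).$$
If $N_k\le2U$ for all $k<b$, then $E_b\le2^{-r}2^{2d+2}U\le U/h$, and so $N_b\le2U$. By induction, $E_b\le U/h$ for every $b$. As $B\le h$, the indirect part is at most $U$.

Integrating over $\lambda$ completes the proof. $\square$

**Theorem 1.** If $\sigma\ge\max\{A/\sqrt h,\ 120\sqrt h\,w/(m\epsilon)\}$, then SteerStream is $w$-event $\epsilon$-private.

*Proof.* Let $\|u\|\le1$. In one block, the means have privacy loss at most $\sum_j2^{-j}/\sigma\le2/\sigma$. By Lemma 1 and $\log_2h\le1.5\sqrt h$, the runs of Algorithm 1 have total loss at most
$$\frac{\sqrt h}\sigma\sum_{d\ge1}(2d+8.5)2^{-d/2}\le\frac{38\sqrt h}\sigma .$$
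A window meets at most $w/m+2\le3w/m$ blocks. The total loss is thus at most $120\sqrt h\,w/(m\sigma)\le\epsilon$. Reconstruction is post-processing. $\square$

### 3.2 The Reconstruction Procedure

Let $t_I$ be the midpoint of $I$. Define the ramp $\rho_I(t)=4(t_I-t)/|I|$ on $I$, and $\rho_I=0$ elsewhere. On $I$ it has mean $0$ and mean square at most $4/3$, and $c_I(\rho_I)=1$. Put $\Pi_0f=\bar f$ and, for $1\le J\le H$,
$$\Pi_Jf=\bar f+\sum_{b<J-1}\sum_{I\in\mathcal D_b}c_I(f)\tau_I+\sum_{I\in\mathcal D_{J-1}}c_I(f)\rho_I .\tag3$$
The terms of (3) are orthogonal, so $\|\Pi_Jf\|_2^2\le\frac43\|f\|_2^2$. The operator $\Pi_J$ fixes every function that is affine on each interval of $\mathcal D_{J-1}$. In particular, $\Pi_H$ is the identity.

For $v\in V_j$, SteerStream outputs (3) with $J=\min\{j,H\}$, using the noisy mean and the estimates $\hat c_{v,I}$ in place of the true values.

## 4. Error Analysis

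This section bounds the perturbation error and the reconstruction error, and then balances them.

### 4.1 Perturbation Error

On Lipschitz inputs the weights depend only on the noise, so removing leaves causes no bias.

**Lemma 2.** Let $x$ be $L$-Lipschitz, $v\in V_j$, and $I\in\mathcal D_b$ with $b<\min\{j,H\}$. Then $\hat c_{v,I}$ is unbiased and has variance at most $10\cdot4^j2^{-d}\sigma^2$, where $d=j-b$.

*Proof.* No coefficient is clipped, so every $g$ equals the corresponding $\tanh(Z/2)$. For fixed $i$ and $t$, the walk $S_{i,k}(t)$ has independent steps that are uniform on $[-1,1]$. Hence $\mathbb EW_{i,I}=\omega_b$, which proves unbiasedness.

If $b\le r$, all weights equal $1$. Otherwise, group the leaves of $v$ by their ancestor at level $b-r+d$. Weights in different groups depend on disjoint sets of noise variables, and none depends on $Z_{v,I}$. Each group contributes at most $4^{b-r+d}A_b$ in absolute value. Therefore
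$$\mathrm{Var}\sum_{i\in v}W_{i,I}c_{i,I}\le4^j4^{b-r+d}A_b^2=4^j4^{d-r}A^2\le4^j2^{-d}\sigma^2=s_b^2 .$$
It follows that $\mathrm{Var}\,\hat c_{v,I}\le\frac94(1+\frac{\pi^2}3)s_b^2\le10s_b^2$. $\square$

### 4.2 Reconstruction Error

The next lemma is a discrete form of a standard wavelet estimate. It says that a Lipschitz function cannot be a worst case at every resolution.

**Lemma 3.** If $f$ is $L$-Lipschitz on a block, then $\sum_{J=0}^H4^J\|f-\Pi_Jf\|_2^2\le20A^2$.

*Proof.* Let $f'(t)=f(t+1)-f(t)$, with $f'=0$ at the last step, and put $\delta_b=\|\sum_{I\in\mathcal D_b}c_I(f')\tau_I\|_2$. By orthogonality, $\sum_b\delta_b^2\le L^2$.

Summing the Haar expansion of $f'$ shows that $f$ is an affine function plus $\sum_Ic_I(f')\Lambda_I$. The depth-$b$ part of this sum has norm at most $m2^{-b-1}\delta_b$. For $J\ge1$, the operator $\Pi_J$ fixes the affine function and the tents of depth below $J-1$, and it has norm less than $1.2$. Thus
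$$2^J\|f-\Pi_Jf\|_2\le2.2\,m\sum_{b\ge J-1}2^{J-1-b}\delta_b .$$
By Cauchy–Schwarz, the squares of these bounds sum to at most $2.2^2\cdot4m^2L^2<19.4A^2$. The term $J=0$ is at most $A^2/4$. $\square$

**Theorem 2.** Suppose that $120h\le Lw\epsilon$ and $L\epsilon\le w$, both of which follow from (1). For suitable $m$ and $\sigma$, SteerStream is $w$-event $\epsilon$-private and has error $O(hnLw^2/\epsilon)$.

*Proof.* Let $v\in V_j$ and $J=\min\{j,H\}$. By Lemma 2 and the orthogonality in (3), the noise contributes at most $(2+\frac{40}3)4^j\sigma^2$ to $\mathbb E\|\hat x_v-x_v\|_2^2$. Bounding the bias by Cauchy–Schwarz gives
$$\mathbb E\|\hat x_v-x_v\|_2^2\le16|v|\sigma^2+4^j\sum_{i\in v}\|x_i-\Pi_Jx_i\|_2^2 .\tag4$$
The last term vanishes when $j\ge H$. Sum over all nodes using Lemma 3, and then over the at most $3w/m$ blocks that meet a period:
$$\mathrm{Err}\le3wn\big(16(h+1)\sigma^2+20A^2\big).$$
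Let $m$ be the largest power of two with $m^2\le120hw/(L\epsilon)$, and let $\sigma=120\sqrt h\,w/(m\epsilon)$. Then $m\le w$ and $A^2\le h\sigma^2$, so Theorem 1 applies. Since $\sigma^2\le480Lw/\epsilon$, the error bound follows. $\square$

## 5. Lower Bounds

This section constructs one family of hard streams and derives both lower bounds from it.

### 5.1 The Hard Streams

Let $m$ be a power of two with $2^{h+1}\le m\le w$. Consider the first $\kappa=\lfloor w/m\rfloor\ge w/(2m)$ blocks. For $0\le b<h$, let $\Gamma_b$ be the set of pairs $a=(v,I)$ where $v\in V_{b+1}$ and $I$ is a depth-$b$ interval of one of these blocks. Put
$$\gamma=\frac1{\sqrt h},\qquad\mu_b=\frac{L\gamma m2^{-b}}2,\qquad\text{so that}\qquad\frac{|\Gamma_b|}{\mu_b}=\frac{\kappa n}{4\mu_0}.\tag5$$

Let $e_v(i)$ equal $1$ on the first two children of $v$, $-1$ on the other two, and $0$ outside $v$. Write $\mathbf i=\sqrt{-1}$. For parameters $\theta_a\in[-1,1]$, define
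$$P(i,t)=\prod_{a=(v,I)}\big(1+\mathbf i\gamma\theta_ae_v(i)\tau_I(t)\big),\qquad x^\theta_i(t)=\frac L2\sum_{s<t}\operatorname{Im}P(i,s).$$

At each $(i,t)$ with $t\le\kappa m$, exactly one pair in each $\Gamma_b$ has $i\in v$ and $t\in I$. Denote its factor by $F_b$. Let $P_{<b}$ and $P_{>b}$ be the products of the factors of smaller and larger depth. Every subproduct has modulus between $1$ and $(1+1/h)^{h/2}<2$. In particular, $x^\theta$ is $L$-Lipschitz.

In the expansion $P-1=\sum_b(F_b-1)P_{<b}$, term $b$ is a multiple of $\tau_I$ on each depth-$b$ interval $I$, with a coefficient of modulus at most $2\gamma$. Hence
$$x^\theta_i\text{ is a linear combination of tents, with coefficients at most }L\gamma\text{ in absolute value.}\tag6$$
All the streams $x^\theta$ therefore agree after step $w$. Adding a common constant would make them nonnegative without affecting the proofs.

Write $\partial_a=\partial/\partial\theta_a$. Part (b) of the next lemma is the main estimate: moving all $h$ depths at once, in arbitrary directions, costs only $\sqrt h$ per leaf.

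**Lemma 4.**

(a) For $a=(v,I)\in\Gamma_b$, the derivative $\partial_ax_i^\theta(t)$ vanishes outside $v\times I$ and is at most $3\mu_b$ in absolute value. Moreover, $\partial_ax^\theta_{v'}=0$ for every node $v'\supseteq v$.

(b) For all $\theta$ and all $\beta_a\in[-1,1]$,
$$\Big\|\sum_b\sum_{a\in\Gamma_b}\frac{\beta_a}{\mu_b}\partial_ax^\theta\Big\|\le4n\sqrt h .$$

*Proof.* (a) For each leaf, $P_{<b}$ is constant on $I$. Using that constant value,
$$\partial_ax_i^\theta(t)=\frac{L\gamma}2e_v(i)\operatorname{Re}\Big[P_{<b}\sum_{s<t}\tau_I(s)P_{>b}(i,s)\Big].$$
Expand $P_{>b}-1$ as above. On each interval $I'\subset I$ of depth $k>b$, the depth-$k$ term times $\tau_I$ is a multiple of $\tau_{I'}$ with coefficient at most $2\gamma$ in modulus. Its partial sums vanish outside $I$ and are bounded by $\gamma|I|2^{b-k}$. Therefore the derivative vanishes outside $v\times I$, and on $v\times I$,
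$$\partial_ax_i^\theta(t)=\mu_be_v(i)\Big[\frac{\Lambda_I(t)}{|I|}\operatorname{Re}P_{<b}(i,t)+R\Big],\qquad|R|\le2\gamma .\tag7$$
This gives the bound $3\mu_b$.

Each factor $F_k$ averages to $1$ over the four children of its node. By induction on $b$, the product $P_{<b}$ averages to $1$ over every level-$b$ node. Since $P_{>b}$ is the same for all $i\in v$, it follows that $\sum_{i\in v}e_v(i)P_{<b}P_{>b}=0$. This proves the last claim.

(b) Fix $t\le\kappa m$ and draw a uniformly random leaf $i$. It suffices to show that the $(i,t)$ entry has expected absolute value at most $4\sqrt h$.

Let $a_b=(v_b,I_b)\in\Gamma_b$ be the pair containing $(i,t)$, and let $e_b=e_{v_b}(i)$. By (7), the entry is within $2\gamma h=2\sqrt h$ of the real part of
$$X=\sum_b\beta_{a_b}\frac{\Lambda_{I_b}(t)}{|I_b|}\,e_bP_{<b}.$$
Now $P_{<b}=P/(F_bP_{>b})$ and $e_b/F_b=(e_b-\mathbf i\gamma\theta_{a_b}\tau_{I_b}(t))/(1+\gamma^2\theta_{a_b}^2)$. Thus
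$$X=P\cdot\Big(\sum_b\nu_be_b-\mathbf i\gamma\sum_b\nu_b\theta_{a_b}\tau_{I_b}(t)\Big),\qquad\nu_b=\frac{\beta_{a_b}\Lambda_{I_b}(t)}{|I_b|(1+\gamma^2\theta_{a_b}^2)P_{>b}} .$$
Each $\nu_b$ has modulus at most $1/2$. The node $v_b$ determines $\nu_b$ and every $\nu_ke_k$ with $k>b$, while $\mathbb E[e_b\mid v_b]=0$. The terms $\nu_be_b$ are therefore orthogonal, and $\mathbb E|\sum_b\nu_be_b|\le\sqrt h/2$.

The second term in the parentheses has modulus at most $\gamma h/2=\sqrt h/2$. As $|P|<2$, it follows that $\mathbb E|X|\le2\sqrt h$. $\square$

### 5.2 From Error to Correlation

Let $\zeta_I$ equal $1$ on the middle two quarters of $I$, $-1$ on the outer two, and $0$ elsewhere. For $a=(v,I)\in\Gamma_b$, define
$$D_a(x)=\frac1{|v||I|\mu_b}\sum_{i,t}e_v(i)\zeta_I(t)x_i(t).$$
The function $\zeta_I$ is orthogonal to every function that is affine on $I$. By (6), the tents of depth at least $b$ sum to at most $L\gamma|I|=2\mu_b$ in absolute value. Hence $|D_a(x^\theta)|\le2$.

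The statistic $D_a$ is a linear function of the streams of the children of $v$. Let $\hat D_a$ be the same function of their released estimates, clipped to $[-2,2]$ and rounded to the nearest multiple of $1/1000$. For $y=(y_a)$, define
$$\operatorname{avg}_ay_a=\frac1h\sum_{b<h}\frac1{|\Gamma_b|}\sum_{a\in\Gamma_b}y_a,\qquad\ell(\theta,y)=\operatorname{avg}_a|y_a-D_a(x^\theta)|,$$
and let $\eta=1/200$.

**Lemma 5.** If $\mathrm{Err}(M)\le10^{-6}wnL^2m^2$, then $\mathbb E\,\ell(\theta,\hat D)\le\eta$ on input $x^\theta$, for every $\theta$.

*Proof.* Let $Q_b$ be the total squared error at level $b$ on steps $1,\dots,w$. Before clipping and rounding, Cauchy–Schwarz gives
$$\frac1{|\Gamma_b|}\sum_{a\in\Gamma_b}|\hat D_a-D_a|\le\frac1{n\kappa m\mu_b}\sum_{v\in V_b}\sum_{t\le\kappa m}|\hat x_v(t)-x_v(t)|\le\frac1{\mu_0}\sqrt{\frac{Q_b}{n\kappa m}} .$$
Since $h\mu_0^2=L^2m^2/4$ and $\kappa m\ge w/2$, the expected average over $b$ is at most $\sqrt{8\,\mathrm{Err}(M)/(wnL^2m^2)}<0.003$. Clipping cannot increase this quantity, and rounding adds less than $0.001$. $\square$

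**Lemma 6.** Let the $\theta_a$ be independent and uniform on $[-1,1]$. If a random vector $y$ satisfies $\mathbb E\,\ell(\theta,y)\le1/48$, then $\operatorname{avg}_a\mathbb E[\theta_ay_a]\ge1/48$.

*Proof.* By independence, $\mathbb E[\theta_aP]=\mathbf i\gamma e_v\tau_I/3$. Therefore $\mathbb E[\theta_ax_i^\theta]=\mu_be_v(i)\Lambda_I/(3|I|)$. Direct summation gives $\sum_t\zeta_I(t)\Lambda_I(t)=|I|^2/8$, so $\mathbb E[\theta_aD_a(x^\theta)]=1/24$. Replacing $D_a(x^\theta)$ by $y_a$ lowers the average by at most $\mathbb E\,\ell(\theta,y)$. $\square$

Both lower bounds also use integration by parts. For any Lipschitz function $q$,
$$\int_{-1}^1\theta_a\,q\,d\theta_a=\int_{-1}^1\frac{1-\theta_a^2}2\,\partial_aq\,d\theta_a .\tag8$$

### 5.3 Arbitrary Mechanisms

**Theorem 3.** Under (1), every $w$-event $\epsilon$-private mechanism has error $\Omega(hnLw^2/\epsilon)$.

*Proof.* Let $m$ be the largest power of two with $m^2\le hw/(4096L\epsilon)$. Condition (1) gives $2^{h+1}\le m\le w$. Suppose that $\mathrm{Err}(M)\le10^{-6}wnL^2m^2$. It suffices to derive a contradiction.

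*(i) Smoothing.* Definition 1 does not control derivatives, so the mechanism is first replaced by a smooth one. Let $p(y\mid\theta)$ be the law of $\hat D$ on its finite range. Put $\operatorname{dist}(\theta,\theta')=\|x^\theta-x^{\theta'}\|$.

All steps of the window can be changed in parallel. The two streams are thus joined by a chain of at most
$$\max_t\sum_i\big\lceil|x_i^\theta(t)-x_i^{\theta'}(t)|\big\rceil\le\operatorname{dist}(\theta,\theta')+n$$
neighboring pairs. Hence
$$p(y\mid\theta')\le e^{\epsilon(\operatorname{dist}(\theta,\theta')+n)}p(y\mid\theta).\tag9$$
With the supremum of the empty set equal to $0$, define
$$K_y(\theta)=\sup_{\theta':\,\ell(\theta',y)\le2\eta}p(y\mid\theta')\,e^{-2\epsilon\operatorname{dist}(\theta,\theta')},\qquad q(y\mid\theta)=\frac{K_y(\theta)}{\sum_{y'}K_{y'}(\theta)} .$$
Taking $\theta'=\theta$ and using Lemma 5 with Markov's inequality shows that the denominator is at least $1/2$. Discard the values $y$ for which $K_y$ vanishes identically. For the others, $\log K_y$ is $2\epsilon$-Lipschitz with respect to $\operatorname{dist}$, so $\log q(y\mid\cdot)$ is $4\epsilon$-Lipschitz.

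*(ii) The smoothed mechanism is accurate.* The definition of $D_a$ gives
$$|\ell(\theta,y)-\ell(\theta',y)|\le\frac{\operatorname{dist}(\theta,\theta')}{n\mu_{h-1}} .$$
Put $\Delta=\eta n\mu_{h-1}$. If $\ell(\theta,y)>3\eta$, every $\theta'$ in the supremum is at distance at least $\Delta$ from $\theta$. In that case (9) gives $K_y(\theta)\le e^{-\epsilon(\Delta-n)}p(y\mid\theta)$. Since $\ell\le4$,
$$\mathbb E_q\,\ell(\theta,y)\le3\eta+8e^{-\epsilon(\Delta-n)} .$$
The choice of $m$ gives $\mu_0\ge\sqrt{Lw/\epsilon}/256$, and $\Delta=2\eta\sqrt n\,\mu_0$. By (1), both $\Delta/n$ and $\epsilon\Delta$ are at least $\eta\sqrt{C_0}/128$. For large $C_0$, therefore, $\mathbb E_q\,\ell(\theta,y)\le1/48$ for every $\theta$.

*(iii) The contradiction.* Draw $\theta$ uniformly and $y$ from $q(\cdot\mid\theta)$. Put $\beta_a=y_a(1-\theta_a^2)/2\in[-1,1]$. By (8),
$$\sum_b\sum_{a\in\Gamma_b}\frac{\mathbb E[\theta_ay_a]}{\mu_b}=\mathbb E\sum_b\sum_{a\in\Gamma_b}\frac{\beta_a}{\mu_b}\,\partial_a\log q(y\mid\theta).$$
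The function $\log q(y\mid\cdot)$ is differentiable almost everywhere. At such points the sum on the right is a directional derivative, which by (i) and Lemma 4(b) is at most $4\epsilon\cdot4n\sqrt h$.

By (5) and Lemma 6, the left side is at least $\kappa nh/(192\mu_0)$. Thus $\mu_0\ge\kappa\sqrt h/(3072\epsilon)$. This implies $m^2\ge hw/(3072L\epsilon)$, contrary to the choice of $m$. $\square$

### 5.4 Laplace Noise on Samples and Features

**Definition 2.** A *sample-and-feature mechanism* fixes, independently of the data, nodes $v_k$ and finitely supported weights $f_k(t)\ge0$, with finitely many $f_k$ nonzero at each step. It computes the answers $\sum_tf_k(t)x_{v_k}(t)+\mathrm{Lap}(1)$ with independent noise and post-processes them arbitrarily. The answers themselves must be $w$-event $\epsilon$-private.

Scaling $f_k$ accounts for any noise scale. The class therefore includes every fixed sampling schedule, feature set, and allocation of the budget. It contains OptStream with equally spaced sampling, provided its feature queries are calibrated to their $w$-event sensitivity. For a partition of the period this sensitivity is $w$, although the original privacy proof takes it to be $1$.

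**Theorem 4.** Under (1), the optimal error of a sample-and-feature mechanism is $\Theta(h^{3/2}nLw^2/\epsilon)$.

*Proof.* *(i) Upper bound.* For $v\in V_j$ and $J=\min\{j,H\}$, release the means of $x_v$ on the intervals of $\mathcal D_J$. Use Laplace noise of scale $2^j\sigma'$, where $\sigma'=3(h+1)w/(m\epsilon)$. Each level costs at most $1/\sigma'$ per block, so the answers are private.

These means determine $\Pi_Jx_v$. Apply $\Pi_J$ to the step function formed by the noisy means. As in Theorem 2, the error is $O(wn(h\sigma'^2+L^2m^2))$. Now take $m$ to be the largest power of two with $m^2\le h^{3/2}w/(L\epsilon)$.

*(ii) Lower bound.* Let $m$ be the largest power of two with $m^2\le h^{3/2}w/(400^2L\epsilon)$. Again (1) gives $2^{h+1}\le m\le w$. Suppose that $\mathrm{Err}(M)\le10^{-6}wnL^2m^2$.

Write $f_k(I)=\sum_{t\in I}f_k(t)$. Raising leaf $i$ by $1$ throughout $[1,w]$ shifts the answers by $\sum_{k:\,i\in v_k}f_k([1,w])$ in the $\ell_1$ norm. Privacy forces this shift to be at most $\epsilon$. Summing over $i$,
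$$\sum_k|v_k|\,f_k([1,w])\le n\epsilon .\tag{10}$$

Draw $\theta$ uniformly. For $a=(v,I)\in\Gamma_b$, put $C_a=\mathbb E[\theta_a\hat D_a]$ and $z_{k,I}=3\mu_b|v_k|f_k(I)$. Then $|C_a|\le1$.

The derivative in $\theta_a$ of the log-density of the answers is $\sum_k\pm\sum_tf_k(t)\partial_ax^\theta_{v_k}(t)$, with independent uniform signs given $\theta$. By Lemma 4(a), term $k$ vanishes unless $v_k\subsetneq v$, and is at most $z_{k,I}$ in absolute value. Equation (8) and Cauchy–Schwarz give
$$C_a^2\le\min\Big\{1,\sum_{k:\,v_k\subsetneq v}z_{k,I}^2\Big\}\le\sum_{k:\,v_k\subsetneq v}z_{k,I}\min\{z_{k,I},1/z_{k,I}\},$$
where zero terms are omitted.

Let $I_b(t)$ be the depth-$b$ interval containing $t$. Each $v_k$ has at most one ancestor per level, so (5) yields
$$h\operatorname{avg}_aC_a^2\le\frac{12\mu_0}{\kappa n}\sum_k|v_k|\sum_{t\le\kappa m}f_k(t)\sum_b\min\{z_{k,I_b(t)},1/z_{k,I_b(t)}\}.$$
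The quantity $z_{k,I_b(t)}$ shrinks by a factor of at least two when $b$ increases by one, so the innermost sum is at most $4$. By (10), the right side is at most $48\mu_0\epsilon/\kappa$.

By Lemmas 5 and 6 and Jensen's inequality, the left side is at least $h/48^2$. Hence $m^2\ge h^{3/2}w/(48^3L\epsilon)$. Since $48^3<400^2$, this contradicts the choice of $m$. $\square$

## 6. Extension to Arbitrary Hierarchies

This section shows that a different block length gives a guarantee for each individual node of a tree of any shape.

**Theorem 5.** Consider any hierarchy with $N\ge2$ leaves, and let $h=\lceil\log_4N\rceil$. Suppose that $120\sqrt h\le Lw\epsilon$ and $L\epsilon\le w$. There is a $w$-event $\epsilon$-private mechanism that, on $L$-Lipschitz streams, releases every node $v$ with expected squared error $O(\sqrt{\log N}\,|v|Lw^2/\epsilon)$ per period.

*Proof.* Order the leaves depth first and pad them with zero streams to $4^h$ leaves. Run SteerStream on the complete 4-ary tree over this order. Take $m$ to be the largest power of two with $m^2\le120\sqrt h\,w/(L\epsilon)$, and $\sigma=120\sqrt h\,w/(m\epsilon)$. Then $m\le w$ and $A\le\sigma$, so Theorem 1 applies. Moreover, $\sigma^2=O(\sqrt h\,Lw/\epsilon)$.

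By (4) and Lemma 3, a level-$j$ node has error $O(4^jw\sigma^2)$ per period. A node $v$ of the given hierarchy is an interval of leaves. It is a disjoint union of at most six 4-ary nodes from each level $j$ with $4^j\le|v|$. Add their estimates. By Minkowski's inequality, the square root of the error is $O(\sum_{j:\,4^j\le|v|}2^j\sqrt w\,\sigma)=O(\sqrt{|v|w}\,\sigma)$. $\square$

OptStream's corresponding bound has the height of the hierarchy in place of $\sqrt{\log N}$.

## 7. Discussion

The results are asymptotic, and the constants have not been optimized. Condition (1) requires long windows, so no improvement is claimed for the two-level, $w=48$ experiments of Fioretto and Van Hentenryck. Their adaptive $L_1$-based sampler falls outside Definition 2. Any private mechanism built on it is still subject to Theorem 3.

Theorem 3 uses the fact that the protected change may move between leaves during the window. If it must stay in one leaf, the upper bounds remain valid but may no longer be optimal. This paper also leaves open whether the factor $\sqrt{\log N}$ in Theorem 5 is necessary.

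## 8. Related Work

The closest work is OptStream, which supplies the model, the Lipschitz analysis, and the level-by-level baseline. Schäler, Hütter, and Schäler (2023) compare $w$-event mechanisms experimentally. Boedihardjo, Strohmer, and Vershynin (2024) study the tradeoff between accuracy and metric privacy in general metric spaces, including spaces of Lipschitz functions. Liang, Shu, and Yi (2026) release individual functions through piecewise approximation.

For static hierarchies, Hay, Rastogi, Miklau, and Suciu (2010) improved accuracy by enforcing consistency. Xiao, Wang, and Gehrke (2010) perturbed Haar coefficients, and Cormode, Procopiuc, Srivastava, Shen, and Yu (2012) allocated budgets geometrically. SteerStream uses both of the latter ideas. Ghazi et al. (2023) showed that the per-node root mean squared error on a static tree grows as $h$ under pure privacy and as $\sqrt h$ under approximate privacy. Theorem 1 obtains a $\sqrt h$ cost under pure privacy because its levels are measured at different time resolutions. The recent tight bounds for continual counting (Bairaktari, Dahl, & Larsen, 2026; Harrison & Leeman, 2026) concern prefix sums when a single event is protected.

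Removing a participant whose privacy loss has grown large is the idea behind individual privacy filters (Feldman & Zrnic, 2021). Those filters add up nonnegative costs. SteerStream stops a signed sum that depends on secret noise, which is why Lemma 1 must also bound the privacy loss of the stopping rule.

The correlation argument of Section 5 follows fingerprinting (Bun, Ullman, & Vadhan, 2014) in its score-attack form (Cai, Wang, & Zhang, 2023). The smoothing step adapts the extension technique of Borgs, Chayes, Smith, and Zadik (2018). Bounded products with imaginary increments are a classical tool for lacunary series (Salem & Zygmund, 1947). To the best of our knowledge, the steered weights, the hard streams, and the rates $\Theta(h)$ and $\Theta(h^{3/2})$ are new.

## 9. Conclusions

This paper determined the minimax total squared error of releasing a complete 4-ary hierarchy of Lipschitz streams under pure $w$-event privacy, for windows satisfying (1). The factor $h^2$ given by OptStream's analysis can be reduced to $h^{3/2}$ with Laplace noise on fixed samples and features, and no post-processing of such answers does better. Letting the noise steer the measurements reduces the factor to $h$, which is optimal among all mechanisms.
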